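# A short proof of full efficiency for distributed regression after the Randomized Hadamard Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed linear regression fits Ordinary Least Squares (OLS) on each of $K$ machines and averages the results. Zhang and Yang consider data from a two-component Gaussian Mixture Model (GMM), split equally after a Randomized Hadamard Transform (RHT). Their main theorem says that the efficiency relative to global OLS tends to 1 as the number of rows $n$ grows with the dimension $p$ fixed. It also says that the traces of the inverse local and rescaled global Gram matrices differ by $\mathcal O(p\sqrt{\log n/n^3})$, outside an event of polynomially small probability. We prove both statements, with explicit constants, from a Gaussian integral, Markov's inequality and a geometric series. No concentration theorem is quoted.

## 1. INTRODUCTION

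Averaging local estimators is a cheap way to fit a regression that is too large for one machine. Dobriban and Sheng [2] expressed the resulting loss of accuracy through traces of inverse Gram matrices. For independent rows in fixed dimension, Rosenblatt and Nadler [4] showed that nothing is lost to first order. Zhang and Yang [8] study Gaussian mixture rows after an RHT, which makes the rows dependent. Their argument uses sub-Gaussian and sub-exponential norms, two applications of Bernstein's inequality, a bound on the largest row, and two applications of the matrix Chernoff inequality.

Our contribution is a shorter, self-contained proof of their theorem, including its rate and tail bound. It rests on three observations.

1. A Gaussian variable times a random sign is sub-Gaussian with parameter *equal* to its second moment. One Gaussian integral therefore gives a correctly centered upper tail for the energy of any group of transformed rows.
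2. The transform preserves total energy. One machine can have too little only if the others have too much or the total is too small, and the total is a sum of independent nonnegative terms.
3. The resulting error matrix is dominated entrywise by a matrix of rank one. A geometric series then gives invertibility and the trace estimate together, with no separate bound on a smallest eigenvalue.

The individual tools are not new. The Gaussian integral is the one used by Hsu, Kakade and Zhang [3] for upper tails of quadratic forms, and theirs is the closest earlier argument. The lower bound on the total uses a Taylor estimate familiar from Achlioptas [1]. Complementary projections, polarization and the Neumann series are classical.

We know of no other proof of the theorem of [8], but three standard routes should be compared. Tropp's analysis of the subsampled transform [6] needs convex Lipschitz concentration and a matrix Chernoff bound, and applied directly it loses a factor $\sqrt{\log n}$ here. A second-moment calculation, such as [7, Lemma 12], is short, but at the required accuracy it bounds the failure probability only by $\mathcal O(1/\log n)$. The Hanson–Wright inequality would give our estimate (4.3) up to constants. Its elementary proofs use sub-exponential estimates for the diagonal of the quadratic form, and treat the rest by decoupling [5] or by successive Gaussian replacement [9]. The first two observations make these steps unnecessary.

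## 2. MAIN RESULT: EQUAL PARTITIONS AFTER THE RANDOMIZED HADAMARD TRANSFORM

Let $Y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim\mathcal N(0,I_n)$.

**Definition 1 (GMM).** The rows of $X$ are independent. With probability $a_1$ a row has label 1 and law $\mathcal N(0,\Sigma)$. With probability $a_2=1-a_1$ it has label 2 and law $\mathcal N(\mu,c\Sigma)$. Here $\Sigma\succ0$, $c>1$ and $\mu\in\mathbb R^p$. We write
$$
M=c\Sigma+\mu\mu^\top,\qquad \Sigma^\star=a_1\Sigma+a_2M,\qquad \lambda^\star=\lambda_{\min}(\Sigma^\star),\qquad b=\frac{\operatorname{tr}M}{p}.
$$
Note that $\Sigma\preceq\Sigma^\star\preceq M$.

Let $H$ be a normalized Hadamard matrix, that is, an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$. Let $D$ be diagonal with independent uniform signs. The rows of $(\tilde X,\tilde Y)=(HDX,HDY)$ are divided among $K\ge2$ machines, each receiving $m=n/K\ge p$ rows. The partition may be uniformly random, as in [8], or fixed. The partition, $X$, $D$ and $\varepsilon$ are independent.

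Write $\tilde X_i$ for the block on machine $i$, and put
$$
A_i=\tilde X_i^\top\tilde X_i,\qquad B=\frac1K\tilde X^\top\tilde X=\frac1KX^\top X .
$$
Each $\tilde X_i$ has a density, so these matrices are almost surely invertible.

The *relative efficiency* is the mean squared error of global OLS divided by that of a weighted average of the local OLS estimators, both computed over $\varepsilon$. We denote it by $E_{\rm eq}$ for the weights $1/K$, and by $E_{\rm opt}$ for the best weights summing to one.

**Theorem 1.** *Let $\chi>0$, and let $n$ be large enough that*
$$
\eta:=\frac{Kp\chi}{2\lambda^\star}\sqrt{\frac{\log n}{n}}<1 .
$$
*For each machine $i$, with probability at least $1-3p^2n^{-\chi^2/(32b)^2}$,*
$$
\bigl|\operatorname{tr}A_i^{-1}-\operatorname{tr}B^{-1}\bigr|\le\frac{K^2p\chi}{(1-\eta)(\lambda^\star)^2}\sqrt{\frac{\log n}{n^3}}. \tag{2.1}
$$
*Moreover, as $n\to\infty$ with $p$, $K$ and the mixture fixed, $E_{\rm eq}\to1$ and $E_{\rm opt}\to1$, almost surely and in mean.*

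### 2.1 Relative efficiency as a mean of trace ratios

We use the finite-sample formulas of [2, Section 3.2] in the following form. Appendix A recalls their derivation.

**Lemma 1.** *Put $q_i=\operatorname{tr}B^{-1}/\operatorname{tr}A_i^{-1}$. Then $E_{\rm eq}$ is the harmonic mean of $q_1,\dots,q_K$, and $E_{\rm opt}$ is their arithmetic mean.*

### 2.2 Comparison with the statement of Zhang and Yang

The limit in Theorem 1 is Corollary 1 of [8], without its proviso (2.8) that the local traces be equal.

Their quantitative result (4.5) is our (2.1) with $(1-\sigma)^2$ in place of $1-\eta$, for a fixed $\sigma\in(0,1)$. Our bound is at least as strong once $\eta\le\sigma$, hence for all large $n$. Their failure probability is $2p^2n^{-c_0\chi^2/b^2}$ plus two further terms, with $c_0$ an unspecified absolute constant. Their $b$ plays the role of a squared sub-Gaussian norm of the entries, which has order $\max_jM_{jj}\ge\operatorname{tr}M/p$. We do not need the two further terms. Our prefactor 3 can be changed to 2 by halving the exponent, since $\min(1,3p^2x)\le2p^2\sqrt x$.

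A lower bound on $n$ is left implicit in [8]. One is necessary, because $A_i$ is singular when $n<Kp$.

Our proof also avoids two steps of [8] that need repair. One applies inequalities for independent summands to the dependent transformed rows. The other is the bound $|\operatorname{tr}T|\le\|T\|_F$, which lacks a factor $\sqrt p$.

## 3. THE GMM DISTRIBUTION AFTER A RANDOM SIGN

The random sign lets us treat the mean of a cluster as extra variance. Fix $v\in\mathbb R^p$ with $v^\top Mv\le1$, and put
$$
\xi=DXv,\qquad s=v^\top\Sigma^\star v .
$$
Let $w_r$ be $v^\top\Sigma v$ if row $r$ has label 1, and $v^\top Mv$ otherwise. The $w_r$ are independent, lie in $[0,1]$, and have mean $s$. The $\xi_r$ are independent, both unconditionally and given the vector $L$ of labels.

**Lemma 2.** *For every real $t$,*
$$
\mathbb E[e^{t\xi_r}\mid L]\le e^{w_rt^2/2},\qquad \mathbb E[\xi_r^2\mid L]=w_r,\qquad \mathbb E[\xi_r^4\mid L]\le3 .
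$$

*Proof.* Given $L$, the variable $\xi_r$ is a random sign times an independent $\mathcal N(\alpha,\tau^2)$ variable, where $\alpha^2+\tau^2=w_r$. Its moment generating function is $\cosh(\alpha t)e^{\tau^2t^2/2}$, and $\cosh x\le e^{x^2/2}$. Its second moment is $w_r$, and its fourth is $\alpha^4+6\alpha^2\tau^2+3\tau^4\le3w_r^2$. ∎

## 4. PROOF OF THEOREM 1 (MAIN RESULT)

Condition on the partition and fix a machine $i$. Replacing $X$ by $XU$, with $U$ orthogonal, preserves the form of the model, the traces, $\lambda^\star$ and $b$. We may therefore assume that $\Sigma^\star$ is diagonal. Set
$$
\theta=\frac{\chi}{32b}\sqrt{\frac{\log n}{n}}=\frac{\eta\lambda^\star}{16K\operatorname{tr}M}.
$$
Since $\lambda^\star\le\operatorname{tr}M$, we have $\theta\le1/4$.

### 4.1 Concentration in one direction

Take $v$, $\xi$ and $s$ as in Section 3. For a matrix $R$ consisting of $\ell$ rows of $H$, define the excess energy
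$$
Z(R)=\|R\xi\|^2-\ell s .
$$

*Upper tail for any group of rows.* Let $Q=R\operatorname{diag}(w)R^\top$. Its eigenvalues $\nu_1,\dots,\nu_\ell$ lie in $[0,1]$, because $RR^\top=I_\ell$. Let $g\sim\mathcal N(0,I_\ell)$ be independent of everything else. Then
$$
\mathbb E\bigl[e^{\theta\|R\xi\|^2}\mid L\bigr]
=\mathbb E\bigl[e^{\sqrt{2\theta}\,g^\top R\xi}\mid L\bigr]
\le\mathbb E\bigl[e^{\theta g^\top Qg}\mid L\bigr]
=\prod_{k=1}^{\ell}(1-2\theta\nu_k)^{-1/2}
\le e^{\theta\operatorname{tr}Q+2n\theta^2}.
$$
The first inequality is Lemma 2, applied to each $\xi_r$ with $g$ fixed. The second is $-\frac12\log(1-2x)\le x+2x^2$ on $[0,\frac14]$.

Now $\operatorname{tr}Q=\sum_r\rho_rw_r$, where the numbers $\rho_r=(R^\top R)_{rr}$ lie in $[0,1]$ and sum to $\ell$. From $e^x\le1+x+x^2$ on $[0,1]$ we get $\mathbb Ee^{\theta\rho_rw_r}\le e^{\theta\rho_rs+\theta^2}$. Averaging over the labels thus gives
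$$
\mathbb Ee^{\theta Z(R)}\le e^{3n\theta^2}. \tag{4.1}
$$

*Lower tail for the total.* By orthogonality, $Z(H)=\sum_r(\xi_r^2-s)$. Since $e^{-x}\le1-x+x^2$ for $x\ge0$, Lemma 2 gives
$$
\mathbb Ee^{-\theta Z(H)}\le e^{\theta ns}\prod_{r=1}^n\bigl(1-\theta\,\mathbb Ew_r+3\theta^2\bigr)\le e^{3n\theta^2}. \tag{4.2}
$$

*Both tails for one machine.* Let $R$ hold the rows of $H$ assigned to machine $i$, and let $R'$ hold the others. The three numbers
$$
Z(R),\qquad Z(R'),\qquad -Z(H)
$$
sum to zero. By (4.1), (4.2) and Markov's inequality, each exceeds $4n\theta$ with probability at most $e^{-n\theta^2}$. If none exceeds $4n\theta$, then none is below $-8n\theta$.

We have $Z(R)=v^\top(A_i-m\Sigma^\star)v$ and $Z(H)=Kv^\top(B-m\Sigma^\star)v$. Hence, with probability at least $1-3e^{-n\theta^2}$,
$$
\bigl|v^\top(G/m-\Sigma^\star)v\bigr|\le8K\theta\qquad\text{for both }G=A_i\text{ and }G=B. \tag{4.3}
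$$

### 4.2 Trace of the inverse Gram matrix

Let $e_1,\dots,e_p$ be the standard basis, and consider the vectors
$$
v_\pm=\frac12\left(\frac{e_j}{\sqrt{M_{jj}}}\pm\frac{e_k}{\sqrt{M_{kk}}}\right),\qquad 1\le j\le k\le p .
$$
They satisfy $v_\pm^\top Mv_\pm\le1$ by the triangle inequality, and $p^2$ of them are nonzero. So (4.3) holds for all of them outside an event of probability at most
$$
3p^2e^{-n\theta^2}=3p^2n^{-\chi^2/(32b)^2}.
$$

Work outside this event. Let $G$ be $A_i$ or $B$, and put $\Delta=G/m-\Sigma^\star$. Since $v_+^\top\Delta v_+-v_-^\top\Delta v_-=\Delta_{jk}/\sqrt{M_{jj}M_{kk}}$, we obtain
$$
|\Delta_{jk}|\le16K\theta\sqrt{M_{jj}M_{kk}}=\lambda^\star\eta\,u_ju_k,\qquad u_j:=\sqrt{M_{jj}/\operatorname{tr}M}.
$$

Here $u$ is a unit vector, and $(\Sigma^\star)^{-1}$ is diagonal with entries in $(0,1/\lambda^\star]$. Consider the Neumann series
$$
mG^{-1}=(\Sigma^\star+\Delta)^{-1}=\sum_{N\ge0}\bigl(-(\Sigma^\star)^{-1}\Delta\bigr)^N(\Sigma^\star)^{-1}.
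$$
For $N\ge1$, the absolute values of the entries of its $N$th term are bounded by the entries of $(\eta\,uu^\top)^N/\lambda^\star=\eta^Nuu^\top/\lambda^\star$. The series therefore converges, and taking traces gives
$$
\bigl|m\operatorname{tr}G^{-1}-\operatorname{tr}(\Sigma^\star)^{-1}\bigr|\le\sum_{N\ge1}\frac{\eta^N}{\lambda^\star}=\frac{\eta}{(1-\eta)\lambda^\star}. \tag{4.4}
$$
Comparing $G=A_i$ with $G=B$ yields
$$
\bigl|\operatorname{tr}A_i^{-1}-\operatorname{tr}B^{-1}\bigr|\le\frac{2\eta}{m(1-\eta)\lambda^\star},
$$
which is (2.1).

For the limit, take $\chi=64b$. For large $n$, (4.4) holds for all of $A_1,\dots,A_K,B$ except with probability $3Kp^2n^{-4}$. By the Borel–Cantelli lemma, it almost surely holds for all of them from some $n$ on. Since $\operatorname{tr}(\Sigma^\star)^{-1}\ge1/\lambda^\star$, the relative error in (4.4) is at most $\eta/(1-\eta)$, which tends to 0. Thus every $q_i\to1$ almost surely, and by Lemma 1 so do both efficiencies.

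Finally, $A_i\preceq KB$ gives $0<q_i\le K$. Convergence in mean follows by bounded convergence. ∎

## 5. UNIFORM SAMPLING

This section and the next record two by-products that are not needed for Theorem 1.

The proof used only the orthogonality of $H$. If $H=I_n$, the signs cancel in every Gram matrix, and $A_i$ is the Gram matrix of the untransformed rows on machine $i$.

**Corollary 1.** *Under Definition 1, Theorem 1 also holds for uniform sampling with no transform.*

The advantage of the RHT reported in the simulations of [8] is therefore a finite-sample effect. It vanishes as $n\to\infty$ with $p$, $K$ and the mixture fixed.

## 6. WHAT THE HADAMARD MATRIX ADDS

The equal size of the entries of $H$ does matter when neither the labels nor the partition is random.

**Corollary 2.** *Let $H$ be a normalized Hadamard matrix. For each $n$, fix the labels and the equal partition arbitrarily, and let $a_1,a_2$ be the proportions of the two labels. Then the conclusions of Theorem 1 hold.*

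*Proof.* Now the $w_r$ are deterministic and sum to $ns$, so (4.2) is unchanged. Every $\rho_r$ equals $\ell/n$, so $\operatorname{tr}Q=\ell s$ and (4.1) follows without averaging. The rest of the proof is the same. We still have $\eta\to0$, because $\lambda^\star\ge\lambda_{\min}(\Sigma)$. ∎

This fails without the transform. Take $K=2$ and $\mu=0$, and give each machine one cluster. By the law of large numbers, $A_1/m\to\Sigma$ and $A_2/m\to c\Sigma$. Hence $E_{\rm eq}\to4c/(1+c)^2<1$.

## APPENDIX A. PROOF OF LEMMA 1

Condition on $X$, $D$ and the partition. Since $HD$ is orthogonal, $HD\varepsilon\sim\mathcal N(0,I_n)$. The local estimators are therefore independent and unbiased, with covariances $A_i^{-1}$. Put $t_i=\operatorname{tr}A_i^{-1}$.

Weights $\omega_i$ summing to one give mean squared error $\sum_i\omega_i^2t_i$. For equal weights this is $K^{-2}\sum_it_i$. By the Cauchy–Schwarz inequality its minimum is $(\sum_i1/t_i)^{-1}$, attained at $\omega_i\propto1/t_i$. The global error is $\operatorname{tr}(X^\top X)^{-1}=K^{-1}\operatorname{tr}B^{-1}$. Dividing gives
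$$
E_{\rm eq}=\Bigl(\frac1K\sum_i\frac1{q_i}\Bigr)^{-1},\qquad E_{\rm opt}=\frac1K\sum_iq_i .\qquad ∎
$$
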